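\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear,semicolon]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\Yh}{\widehat{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Fair and Optimal Classification via Random Tie-Breaking:\\An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Requiring a classifier to predict each class at the same rate in every demographic group can force it to make more errors. Xian, Yin, and Zhao determined how many: the least error under exact or approximate \textit{demographic parity} is the value of a Wasserstein-barycenter problem, and it is attained by transporting the Bayes scores to the class labels. We give an elementary proof of this theorem for any number of groups and classes and any data distribution. It rests on one lemma: every output distribution can be produced by subtracting a fixed vector from the scores and taking the largest coordinate, with ties broken in a random order. The proof uses no disintegration of couplings, no compactness of spaces of measures, and no duality theorem. The lemma also gives, in a few lines, their second main result, the uniqueness and form of the transport for continuous scores, which was originally proved using algebraic topology.
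\end{abstract}

\section{Introduction}

A fairness constraint shrinks the set of models a learner may use, so it may raise the error of even the best available model. This increase is called the \textit{inherent tradeoff}, and it is the benchmark against which a fair learning algorithm should be judged.

For \textit{demographic parity} (DP), \citet{xian2023} computed this benchmark on all classification problems with finitely many groups and classes. Their proof passes from classifiers to couplings and back. The first direction is a short calculation. The return direction needs an optimal coupling to exist, and needs that coupling to be disintegrated into a randomized function. Both facts are taken from the general theory, and neither tells us what the classifier looks like. For that, they carry out a separate geometric analysis, involving a rearrangement of mass along cycles, the Nerve theorem, homology groups, and an induction over an acyclic graph.

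We show that it is easier to build the classifier first. If a shifted argmax of the scores has the required output distribution, then a pointwise inequality shows that it is optimal. So the only task is to find the shift, and this is a problem in $\RR^k$, where $k$ is the number of classes.

\paragraph{Contributions.}
We work in the setting of \citet{xian2023} with no added assumptions. Strict DP, atoms in the scores, and classes that are never predicted are all allowed. From Lemma~\ref{lem:main} we obtain:
\begin{enumerate}
  \item Their barycenter formula for the minimum fair error, including the fact that both minima are attained (Section~\ref{sec:tradeoff}).
  \item Their description of the optimal fair classifier, with the addition that a shift vector and a lottery over at most $k$ tie-breaking orders per group always suffice (Section~\ref{sec:classifier}).
  \item Their theorem on the uniqueness and form of the optimal transport for continuous scores (Section~\ref{sec:continuous}).
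\end{enumerate}
The complete proofs take about a page (Appendix~\ref{sec:proofs}). They use the extreme value theorem in Euclidean space, the separation of a point from a polytope, and bounded convergence.

\subsection{Related Work}

\begin{table}[t]
\caption{What is used to prove each part of the characterization.}
\label{tab:compare}
\centering
\small
\begin{tabular}{lll}
\toprule
Step & \citet{xian2023} & This paper\\
\midrule
Error is a transport cost & direct calculation & the same, Eq.~\eqref{eq:error}\\
An optimal coupling exists & compactness of the set of couplings & Lemma~\ref{lem:main}\\
A classifier realizes it & disintegration & true by construction\\
A barycenter exists & left implicit & Eq.~\eqref{eq:dual}\\
Form of the transport & cycle rearrangement, Nerve theorem & true by construction\\
Uniqueness & induction over an acyclic graph & equality case of Eq.~\eqref{eq:gap}\\
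\bottomrule
\end{tabular}
\end{table}

\paragraph{Inherent Tradeoff.}
Barycenter formulas were found for fair regression by \citet{chzhen2020} and \citet{legouic2020}, and \citet{zhao2022} treated noiseless classification. The three theorems in Section~\ref{sec:main} are due to \citet{xian2023}; Table~\ref{tab:compare} compares the proofs. Our lower bound on the error is the same as theirs. Their matching upper bound is also short once the existence and disintegration of optimal couplings are granted. The simplification here is that one elementary lemma replaces these general results together with the whole geometric analysis.

\paragraph{Post-Processing.}
Shifted scores appear in many descriptions of optimal fair classifiers. For two classes, see \citet{gaucher2022} and \citet{zeng2022}; the latter randomize at ties by a Neyman--Pearson argument. Closest to our approach are \citet{denis2021}, who obtain multi-class shifts by minimizing a convex function of finitely many variables, assuming two groups and atomless score differences.

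Two later works cover more fairness criteria than we do. \citet{xian2024} apply complementary slackness to an optimal primal--dual pair of a linear program, which is infinite-dimensional in general, and assume that ties have probability zero. \citet{zhang2026} use Lagrangian duality and allow ties, for a strictly positive fairness tolerance. Both attach multipliers to the fairness constraints. We instead fix the output distribution of one group at a time. The shift can then be confined to the unit cube whatever the tolerance, and the fairness constraints matter only because they define a nonempty compact set.

\paragraph{Sources of the Technique.}
The ingredients of Lemma~\ref{lem:main} are classical. The function we minimize is, up to an affine change, the dual objective of semi-discrete optimal transport. Optimizing it to obtain cells of prescribed mass is the method of \citet{aurenhammer1998}, and \citet{xian2023} also discuss it as a way to compute transports. Existence of multipliers for Neyman--Pearson problems goes back to \citet{dantzig1951}, and our one-sided derivative is the finite case of the formula of \citet{danskin1966}. Lotteries over deterministic maximizing rules are used for auctions by \citet{cai2012} and for constrained classification by \citet{narasimhan2022}. Our contribution is to combine these ideas into a single short proof that needs no assumption on ties.

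\section{Preliminaries}

\paragraph{Notation.}
We write $[k]=\{1,\dots,k\}$, $\Delta_k$ for the set of probability vectors in $\RR^k$, and $\calY=\{e_1,\dots,e_k\}$ for its vertices. A distribution on $\calY$ is identified with its vector of masses in $\Delta_k$. Thus a random vertex $\Yh$ has distribution $q$ exactly when $\E\Yh=q$. For $s\in\Delta_k$ we have $\|s-e_i\|_1=(1-s_i)+\sum_{j\ne i}s_j=2(1-s_i)$, that is,
\begin{equation}\label{eq:l1}
  \tfrac12\|s-y\|_1=1-\ip{s}{y},\qquad s\in\Delta_k,\ y\in\calY.
\end{equation}

\paragraph{Problem Setup.}
An example is a random triple $(X,A,Y)$. The input $X$ lies in an arbitrary measurable space $\calX$, the group $A\in[m]$ has weights $w_a=\Pr(A=a)>0$, and the label $Y\in\calY$ is one-hot. Expectation given $A=a$ is written $\E_a$.

A \textit{randomized function} into $\calY$ measurably assigns a distribution on $\calY$ to each argument, and returns a draw from it using fresh randomness. A \textit{classifier} is a randomized function $h:\calX\times[m]\to\calY$. Its error is $\err(h)=\Pr(h(X,A)\ne Y)$, and its output distribution on group $a$ is $q_a(h)=\E_a h(X,a)$.

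\begin{definition}[Approximate Demographic Parity]
Given $\alpha\in[0,1]$, we call $h$ \textit{$\alpha$-fair} if $(q_1(h),\dots,q_m(h))$ belongs to
\[
  \calF_\alpha=\bigl\{(q_1,\dots,q_m)\in(\Delta_k)^m:\ \|q_a-q_{a'}\|_\infty\le\alpha\text{ for all }a,a'\in[m]\bigr\}.
\]
\end{definition}

The \textit{Bayes score} of group $a$ is $f_a^*(x)=\E_a[Y\mid X=x]\in\Delta_k$, and $r_a^*$ is the distribution of $f_a^*(X)$ given $A=a$. The indicator of a correct prediction is $\ip{Y}{h(X,A)}$, and the two vectors in this product are independent given $(X,A)$. Conditioning on $(X,A)$ and applying Eq.~\eqref{eq:l1} gives
\begin{equation}\label{eq:error}
  \err(h)=\sum_{a}w_a\bigl(1-\E_a\ip{f_a^*(X)}{h(X,a)}\bigr)
  =\sum_a\frac{w_a}{2}\,\E_a\|f_a^*(X)-h(X,a)\|_1 .
\end{equation}

\paragraph{Optimal Transport.}
Only the definitions are needed. Let $r$ be a Borel distribution on $\Delta_k$ and $q$ a distribution on $\calY$. A \textit{coupling} of $r$ and $q$ is a random pair $(S,\Yh)$ with $S\sim r$ and $\Yh\sim q$; pairs with the same joint distribution are regarded as the same coupling. The \textit{Wasserstein distance} is
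\[
  W_1(r,q)=\inf_{\text{couplings}}\E\|S-\Yh\|_1,
\]
and a coupling is \textit{optimal} if it attains the infimum. An \textit{optimal transport} from $r$ to $q$ is a randomized function $\calT:\Delta_k\to\calY$ for which $(S,\calT(S))$, with $S\sim r$, is an optimal coupling of $r$ and $q$.

\section{Fair and Optimal Classification}\label{sec:main}

We first solve the problem for one group with a prescribed output distribution, and then read off the three theorems. Proofs are in Appendix~\ref{sec:proofs}.

\subsection{The Inherent Tradeoff}\label{sec:tradeoff}

The unconstrained Bayes classifier picks the class with the largest score. To make class $i$ less frequent, we charge a price $z_i$ for picking it.

\begin{definition}[Shifted Argmax Rule]
For $z\in\RR^k$ and an ordering $\sigma$ of $[k]$, let $g_{z,\sigma}(s)=e_i$, where $i$ comes first in $\sigma$ among the indices maximizing $s_i-z_i$. A \textit{shifted argmax rule} with shift $z$ is a randomized function that draws $\sigma$ from a fixed distribution, independently of its argument $s$, and returns $g_{z,\sigma}(s)$.
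\end{definition}

Each $g_{z,\sigma}$ is measurable, since it is defined by finitely many linear inequalities.

\begin{lemma}[Matching Any Output Distribution]\label{lem:main}
Let $S\sim r$ for any distribution $r$ on $\Delta_k$, and let $q\in\Delta_k$. There is a shifted argmax rule $\calT$, with shift $z^*\in[0,1]^k$, such that $\calT(S)\sim q$.
\end{lemma}

For $k=2$, the rule thresholds the score at a quantile and tosses a coin at the threshold. For general $k$, we take $z^*$ to minimize
\begin{equation}\label{eq:phi}
  \Phi_q(z)=\E M_z(S)+\ip{z}{q},\qquad\text{where}\quad M_z(s)=\max_{i\in[k]}\,(s_i-z_i),
\end{equation}
and show that if no lottery over orderings produced $q$, then $\Phi_q$ could be decreased further.

All couplings of $r$ and $q$ pay the same average price $\ip{z^*}{q}$, and $\calT$ maximizes score minus price at every point. This is why $\calT$ is optimal:

\begin{corollary}\label{cor:optimal}
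The rule $\calT$ of Lemma~\ref{lem:main} is an optimal transport from $r$ to $q$, and
\begin{equation}\label{eq:dual}
  \tfrac12W_1(r,q)=\max_{z\in\RR^k}\bigl(1-\Phi_q(z)\bigr).
\end{equation}
A coupling $(S,\Yh)$ of $r$ and $q$ is optimal if and only if $\Yh$ almost surely selects a class maximizing $S_i-z_i^*$.
\end{corollary}

Applying this in each group yields the main theorem.

\begin{theorem}[Minimum Fair Error Rate; \citealp{xian2023}]\label{thm:value}
For every distribution of $(X,A,Y)$ and every $\alpha\in[0,1]$,
\begin{equation}\label{eq:barycenter}
  \min_{h\ \alpha\text{-fair}}\err(h)
  =\min_{(q_1,\dots,q_m)\in\calF_\alpha}\ \sum_{a\in[m]}\frac{w_a}{2}\,W_1(r_a^*,q_a),
\end{equation}
and both minima are attained.
\end{theorem}

\subsection{The Optimal Fair Classifier}\label{sec:classifier}

The same argument identifies classifiers that achieve this value.

\begin{theorem}[Optimal Fair Classifier; \citealp{xian2023}]\label{thm:classifier}
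Take any minimizer $(q_1^*,\dots,q_m^*)$ of the right side of Eq.~\eqref{eq:barycenter}. Optimal transports $\calT_a$ from $r_a^*$ to $q_a^*$ exist, and for every choice of them, $h^*(x,a)=\calT_a(f_a^*(x))$ is an $\alpha$-fair classifier of minimum error.
\end{theorem}

By Corollary~\ref{cor:optimal}, each $\calT_a$ may be chosen to be a shifted argmax rule. Its output distribution is a convex combination of points of the $(k-1)$-dimensional set $\Delta_k$, one for each ordering, so by Carath\'eodory's theorem at most $k$ orderings are needed. An exactly optimal fair post-processing map therefore has a finite description even when the scores have atoms, and no smoothing of the scores is required.

\subsection{The Continuous Case}\label{sec:continuous}

When ties have probability zero, the lottery plays no role.

\begin{theorem}[Uniqueness and Form of the Transport; \citealp{xian2023}]\label{thm:unique}
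Suppose that $r$ gives zero mass to $\{s\in\Delta_k:s_i-s_j=c\}$ for all $i\ne j$ and $c\in\RR$. For every $q\in\Delta_k$, there is exactly one optimal coupling of $r$ and $q$. It is induced by the deterministic map
\[
  s\mapsto e_{\argmin_i(\|s-e_i\|_1-\psi_i)}
\]
for some $\psi\in\RR^k$, with ties broken in any fixed order.
\end{theorem}

The hypothesis is the one used by \citet{denis2021}. It follows from the continuity assumption of \citet{xian2023}, under which all sets of Hausdorff dimension below $k-1$ are null.

For arbitrary $r$, Corollary~\ref{cor:optimal} says that under any optimal coupling, almost all mass sent to $e_i$ satisfies $s_j-s_i\le z_j^*-z_i^*$ for every $j$. The existence of such a common center $z^*$ is what \citet{xian2023} prove with the Nerve theorem, and what their finite-sample algorithm needs in order to extend an empirical transport to unseen scores.

\section{Conclusion}

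The minimum error under DP, a classifier attaining it, and the uniqueness of the transport for continuous scores all follow from the fact that shifted argmax rules can match any output distribution. The proofs of Theorems~\ref{thm:value} and~\ref{thm:classifier} remain valid with any nonempty closed subset of $(\Delta_k)^m$ in place of $\calF_\alpha$. As in the original result, the classifier must observe the group. We have not revisited the error-propagation and sample-complexity bounds of \citet{xian2023}.

\newpage
\appendix

\section{Proofs for Section~\ref{sec:main}}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
We choose the shift, and then the lottery.

\medskip\noindent\textbf{Shift.}
Adding a constant to all coordinates of $z$ leaves $\Phi_q(z)$ unchanged, because $\sum_iq_i=1$. So in minimizing $\Phi_q$ we may assume $\min_i z_i=0$. Now lower every $z_i>1$ to $1$. The affected terms $s_i-z_i$ are nonpositive both before and after, while a term with $z_j=0$ is nonnegative. Hence $M_z$ is unchanged on $\Delta_k$, and $\ip zq$ does not increase. It follows that a minimizer $z^*$ of the continuous function $\Phi_q$ over $[0,1]^k$ also minimizes it over $\RR^k$.

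\medskip\noindent\textbf{Lottery.}
Let $p_\sigma=\E g_{z^*,\sigma}(S)$. We must show that $q$ is a convex combination of these finitely many points. If it is not, some $v\in\RR^k$ satisfies $\ip{v}{p_\sigma}<\ip vq$ for every $\sigma$. Take $\sigma$ to list the classes from largest $v_i$ to smallest.

Replacing $z^*$ by $z^*-tv$ adds $tv_i$ to $s_i-z_i^*$. For fixed $s$ and all sufficiently small $t>0$, the new maximum is attained at one of the old maximizers, and among those, the first in $\sigma$ gains the most. So, for such $t$,
\[
  \frac{M_{z^*-tv}(s)-M_{z^*}(s)}{t}=\ip{v}{g_{z^*,\sigma}(s)}.
\]
The left side has absolute value at most $\|v\|_\infty$ for all $s$ and all $t>0$. By bounded convergence,
\[
  \lim_{t\downarrow0}\frac{\Phi_q(z^*-tv)-\Phi_q(z^*)}{t}=\ip{v}{p_\sigma}-\ip vq<0,
\]
which contradicts the minimality of $z^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
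For any $z\in\RR^k$ and any coupling $(S,\Yh)$ of $r$ and $q$, Eq.~\eqref{eq:l1} and $\E\Yh=q$ give
\begin{equation}\label{eq:gap}
  \tfrac12\E\|S-\Yh\|_1=1-\ip zq-\E\ip{S-z}{\Yh}\ \ge\ 1-\Phi_q(z),
\end{equation}
since $\ip{S-z}{\Yh}\le M_z(S)$. Equality holds if and only if $\Yh$ almost surely selects a class maximizing $S_i-z_i$. In particular, it holds for $z=z^*$ and $\Yh=\calT(S)$. Thus this coupling minimizes the left side and $z^*$ maximizes the right side, with a common value. All three claims follow.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:value} and~\ref{thm:classifier}]
Write $B(q_1,\dots,q_m)=\sum_a\frac{w_a}2W_1(r_a^*,q_a)$. By Eq.~\eqref{eq:dual}, each $W_1(r_a^*,\cdot)$ is a supremum of affine functions. So $B$ is lower semicontinuous and attains its minimum $B^*$ on the nonempty compact set $\calF_\alpha$.

Let $h$ be $\alpha$-fair. Given $A=a$, the pair $(f_a^*(X),h(X,a))$ is a coupling of $r_a^*$ and $q_a(h)$. By Eq.~\eqref{eq:error},
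\[
  \err(h)\ge B(q_1(h),\dots,q_m(h))\ge B^*.
\]
Conversely, take any minimizer $(q_1^*,\dots,q_m^*)$ and any optimal transports $\calT_a$ from $r_a^*$ to $q_a^*$, which exist by Corollary~\ref{cor:optimal}. The classifier $h^*(x,a)=\calT_a(f_a^*(x))$ has $q_a(h^*)=q_a^*$, so it is $\alpha$-fair. By Eq.~\eqref{eq:error}, $\err(h^*)=B(q_1^*,\dots,q_m^*)=B^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
By hypothesis, $S_i-z_i^*$ almost surely has a single maximizing index. By Corollary~\ref{cor:optimal}, an optimal coupling exists, and every optimal coupling almost surely selects that index. With $\psi=-2z^*$, Eq.~\eqref{eq:l1} gives $\|s-e_i\|_1-\psi_i=2-2(s_i-z_i^*)$, so this is the map in the statement.
\end{proof}

\end{document}
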